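# The Optimal Width of Efficiently Learned Junction Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider the problem of learning a discrete distribution of treewidth $w$ on $n$ variables from independent samples. For $w=1$, the Chow–Liu algorithm returns in polynomial time a tree that is accurate in Kullback–Leibler (KL) divergence. For $w\ge2$, the known proper learners require the dependencies to be sufficiently strong. We show that some such assumption is unavoidable, and we determine how much width must be given up without one. Unless NP = RP, distributions of treewidth two cannot be learned in polynomial time by junction trees of any constant width. Proper learning remains NP-hard for binary variables and every fixed $w\ge9$. We then give a polynomial-time learner of width $O(w\log n/\log\log n)$ that makes no assumption on the parameters. Under the randomized exponential time hypothesis, this width is optimal up to an absolute constant for every fixed $w\ge2$, already for alphabets of polylogarithmic size.

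**Index Terms**—Graphical models, hardness of learning, junction trees, proper learning, structure learning, treewidth.

## I. Introduction

A distribution learned from data is most useful when one can compute with it. Junction trees of small width are attractive for this reason, since their marginals and conditionals can be computed exactly at a cost that is exponential only in the width. If the data come from a model of small treewidth, one would like the learned model to have small treewidth too.

For trees this is possible without further assumptions. The Chow–Liu algorithm [1] runs in polynomial time and returns an accurate tree from polynomially many samples, however weak or nearly deterministic the edges are [2], [3]. For treewidth $w\ge2$, Narasimhan and Bilmes [4] and Chechetka and Guestrin [5] gave polynomial-time proper learners for *strongly connected* models. In such models, no component left by a separator comes close to splitting into conditionally independent parts.

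To our knowledge, it has remained unknown whether this assumption can be removed. We address the following questions. Is every distribution of bounded treewidth properly learnable in polynomial time? If not, does it help to allow the learner some larger constant width? What is the smallest width that an efficient learner can guarantee?

### A. Main Contributions

There are three main results. All of them concern the realizable case, in which the samples come from a distribution of treewidth at most $w$.

First, unless NP = RP, there is no constant $K$ for which distributions of treewidth two can be learned with width $K$ in time polynomial in $n$ and the alphabet size. Under the randomized exponential time hypothesis (ETH), width
$$
\Omega\!\left(\frac{w\log n}{\log\log n}\right) \tag{1}
$$
is necessary for every fixed $w\ge2$, even for alphabets of polylogarithmic size. For binary variables, the same hypothesis rules out learners with running time $n^{O(w)}$ and width $2^{o(w)}$.

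Second, proper learning is NP-hard when the treewidth and the alphabet are both fixed. We prove this for binary variables and every $w\ge9$.

Third, we give a polynomial-time learner whose width matches (1). Under the randomized ETH, the optimal width therefore jumps from $1$ at $w=1$ to $\Theta(\log n/\log\log n)$ at $w=2$.

### B. Related Work

Srebro [6] proved that finding a maximum-likelihood network of treewidth two is NP-hard. The input there is an arbitrary empirical distribution, so the result leaves the realizable case open. The learners of [4], [5] exploit realizability by combining conditional independence tests with the dynamic program of Arnborg, Corneil and Proskurowski [7].

Other positive results assume more about the model. Abbeel, Koller and Ng [8] learn factor graphs of bounded degree with conditional probabilities bounded away from zero, and they do not control the output width. Korhonen, Fomin and Parviainen [9] study independence oracles that agree with separation in a graph. Bhattacharyya *et al.* [10] learn chordal models whose skeleton is given.

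On the negative side, Bhattacharyya *et al.* [11] proved hardness in a realizable setting for Bayesian networks with a prescribed number of parameters. The closest combinatorial result is due to Gottlob and Greco [12]. They showed that it is NP-hard to decide whether a hypergraph admits a graph of treewidth three in which every hyperedge is connected. Connectivity constraints of this kind are one ingredient of our construction. The unbounded gap comes from nesting them with parity constraints.

Our algorithm uses two earlier ideas. From [5] we take the testing of a separation on small subsets, along with the inequality that justifies it. From Monien [13] we take representative families of sets.

### C. Paper Outline

Section II states the problem. Section III proves the lower bounds on the width, and Section IV treats binary variables at fixed treewidth. Section V presents the learner, and Section VI lists open problems. The longer proofs are in the appendices.

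## II. System Model and Problem Statement

### A. Junction Trees

Let $P$ be a distribution on variables $X_a$, $a\in V=\{1,\dots,n\}$, each taking at most $k$ values. We write $H(A)$ and $I(A;B\mid S)$ for the entropy and conditional mutual information of the variables indexed by these sets. Logarithms are natural.

A *tree decomposition* $\mathcal T$ of a set $W$ is a rooted tree with a *bag* $B_x\subseteq W$ at each node $x$, such that the bags containing any given element form a nonempty subtree. Its *width* is the largest bag size minus one. The *separator* $S_e$ of an edge $e$ is the intersection of its two bags. The *lower set* $Y_e$ consists of the elements that occur only below $e$, and the *upper set* of those that occur only above it.

The graph $G(\mathcal T)$ joins two elements when they share a bag. Every clique of $G(\mathcal T)$ lies in a bag, and every minor of $G(\mathcal T)$ has treewidth at most the width of $\mathcal T$.

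A distribution *factorizes* over $\mathcal T$ if it is a product of functions of the bags. It has *treewidth at most $w$* if it factorizes over a decomposition of width at most $w$. The *defect* of a decomposition of $V$ is
$$
\Delta(\mathcal T):=\sum_xH(B_x)-\sum_eH(S_e)-H(V). \tag{2}
$$

**Fact 1.** *The defect has the following properties.*

(a) *It equals the minimum of $D(P\|Q)$ over all $Q$ that factorize over $\mathcal T$. The minimizer is $P_{\mathcal T}=\prod_xP_{B_x}/\prod_eP_{S_e}$.*

(b) *If $S$ separates $a$ from $a'$ in $G(\mathcal T)$, then $\Delta(\mathcal T)\ge I(a;a'\mid S)$.*

(c) $\Delta(\mathcal T)\le n\max_eI\big(Y_e;V\setminus(Y_e\cup S_e)\mid S_e\big)$.

(d) *If $V$ splits into independent groups, then $\Delta(\mathcal T)$ is the sum of the defects of the restrictions of $\mathcal T$ to the groups.*

*Proof:* Part (a) is standard [14], [6]. In (b), $P_{\mathcal T}$ makes $X_a$ and $X_{a'}$ independent given $X_S$. The divergence from $P$ to any such distribution is at least $I(a;a'\mid S)$.

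For (c), order the nodes with ancestors first. By the chain rule, (2) is a sum over the non-root nodes. Each term is the information between the new elements of a bag and all earlier elements, given the separator above the bag. At most $n$ bags have new elements. Part (d) follows from (2). ∎

### B. Problem Statement

A *learner of width $K$ for treewidth $w$* receives $n,k,w,\varepsilon$ and independent samples from any $P$ of treewidth at most $w$. With probability at least $2/3$, it must output a decomposition of width at most $K$ and defect at most $\varepsilon$. It is *proper* if $K=w$.

By Fact 1(a), an algorithm that outputs a junction tree model $Q$ of width $K$ with $D(P\|Q)\le\varepsilon$ is such a learner. Our lower bounds therefore apply however the parameters are represented. They all hold for $\varepsilon=1$.

We use the randomized ETH through one consequence [15]: no randomized algorithm decides 3-colorability of $m$-vertex graphs in time $2^{o(m)}$.

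## III. Lower Bounds on the Width

The source of hardness is a variable that summarizes several others. Using it in a separator saves width, but the bags that contain it must be connected. Different parts of the model therefore compete for it. We first make this competition NP-hard and then nest it, so that the losses add up.

### A. A Selection Problem

A *selection instance* consists of a set $\mathcal U$ of choosers, a set $\mathcal R$ of resources and a set $\mathcal D$ of demands. Each demand $\delta$ has an owner $o(\delta)\in\mathcal U$ and a list $L(\delta)\subseteq\mathcal R$ of three resources. An *assignment* $\phi$ picks $\phi(\delta)\in L(\delta)$ for every demand. Its graph $G_\phi$ is the simple graph on $\mathcal U\cup\mathcal R$ with edges $\{o(\delta),\phi(\delta)\}$.

**Lemma 1 (Selection Gap).** *Given an $m$-vertex graph $\Gamma$ without isolated vertices and an integer $d\ge1$, one can construct in time $\mathrm{poly}(m,d)$ a selection instance with the following properties.*

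(a) *If $\Gamma$ is 3-colorable, some $G_\phi$ is a forest.*

(b) *Otherwise, every $G_\phi$ has treewidth at least $d$.*

*Proof:* Take a prime $q$ with $m^2d\le q\le2m^2d$, and identify the vertices of $\Gamma$ with distinct slopes in the plane $\mathbb F_q^2$.

The choosers are the pairs $(i,\ell)$, where $i$ is a vertex and $\ell$ is a line of slope $i$. The resources are the triples $(e,c,p)$, where $e$ is an edge, $c\in\{1,2,3\}$ and $p\in\mathbb F_q^2$. There is one demand for each vertex $i$, point $p$ and triple $(e_1,e_2,e_3)$ of edges at $i$, not necessarily distinct. Its owner is $(i,\ell)$ with $p\in\ell$, and its list is $\{(e_c,c,p):c=1,2,3\}$.

Given a proper coloring, let each demand of $i$ pick the list entry with the color of $i$. Each resource is then adjacent to at most one chooser. This proves (a).

For (b), fix any $\phi$. For each $i$ and $p$, there is a color $c$ such that the chooser $(i,\ell)$ with $p\in\ell$ is adjacent to $(e,c,p)$ for all edges $e$ at $i$. Otherwise, one missing edge for each color would specify a demand that is not served.

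Thus each point $p$ defines a coloring of $\Gamma$, and this coloring has a monochromatic edge. Some edge $ii'$ is monochromatic for at least $2q^2/m^2\ge2qd$ points. Each such point supplies its own resource, adjacent to the two choosers of slopes $i$ and $i'$ through that point. Distinct points give distinct pairs of lines.

Hence $G_\phi$ has a simple minor with $2q$ vertices and at least $2qd$ edges. A graph of treewidth less than $d$ on $2q$ vertices has at most $2q(d-1)$ edges. ∎

### B. The Hard Distribution

Fix the instance of Lemma 1 and put $M=|\mathcal D|$. The variables are arranged in *cells* $V_\alpha$, indexed by the words $\alpha$ over $\mathcal D$ of length at most $d$. If $|\alpha|<d$, the cell is a copy of $\mathcal U\cup\mathcal R$. If $|\alpha|=d$, it is a single vertex $\ell_\alpha$. For $\alpha=\beta\delta$, let $u_\alpha$ and $L_\alpha$ be the copies of $o(\delta)$ and $L(\delta)$ in the parent cell $V_\beta$.

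To draw a sample, choose a uniform word $\tau=\delta_1\cdots\delta_d$, and let $\tau_j$ be its prefix of length $j$. The cells $V_{\tau_j}$ are *active*. Independently, draw uniform bits $s_0,\dots,s_{d-1}$ and $z_1,\dots,z_d$, and put
$$
y_j:=s_0\oplus\cdots\oplus s_{j-1},\qquad y_0:=0 .
$$
The value of a variable is a record of the following data.

1. For $0\le j<d$, each vertex of $V_{\tau_j}$ records $\delta_{j+1}$ and $s_j$.
2. For $1\le j\le d$, each vertex of $L_{\tau_j}$ records $y_j$. The vertex $\ell_\tau$ records $y_d$.
3. For $1\le j\le d$, each vertex of $V_{\tau_j}\cup\{u_{\tau_j}\}$ records $z_j$.

Variables in inactive cells are blank. Call this distribution $P_{\Gamma,d}$. Its alphabet size is at most $8M+1=(md)^{O(1)}$. Its number of variables and the size of its support are both $(md)^{O(d)}$.

**Theorem 2 (Treewidth Two versus Width $d$).** *Let $\mu:=M^{-d}\log2$.*

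(a) *If $\Gamma$ is 3-colorable, then $P_{\Gamma,d}$ has treewidth at most two.*

(b) *Otherwise, every decomposition of width less than $d$ has defect at least $\mu$.*

*Proof (Sketch):* In (a), each cell reads $y_j$ from the resource assigned to its demand. In (b), Lemma 1 yields a vertex $\ell_\tau$ that shares no bag with any resource on the lists above it. Its bags can then convey $y_d$ only by containing all $d$ summands. See Appendix A for the details. ∎

### C. Consequences for Learning

**Theorem 3 (Lower Bounds on the Width).**

(a) *Unless NP = RP, for no constant $K$ is there a learner of width $K$ for treewidth two that runs in time $\mathrm{poly}(n,k)$.*

(b) *Assume the randomized ETH. There are absolute constants $c,c_0>0$ such that, for every fixed $w\ge2$, no learner for treewidth $w$ and $k\le(\log n)^{c_0}$ has width at most $cw\log n/\log\log n$ and running time $n^{O(\sqrt{\log n})}$.*

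(c) *Assume the randomized ETH. No learner for binary variables and all $w$ has width $2^{o(w)}$ and running time $n^{O(w)}$.*

*Proof (Sketch):* We run the learner on independent copies of $P_{\Gamma,d}$ and evaluate the defect of its output. Part (a) takes $d=K+1$, and the other parts take $d=\lceil\sqrt m\rceil$. Splitting each variable into additive shares gives the factor $w$ in (b). See Appendix B for the details. ∎

## IV. Binary Variables and Fixed Treewidth

In Theorem 3, either the alphabet or the treewidth grows with $n$. Proper learning is hard even when neither does.

**Theorem 4 (Hardness for Binary Variables).** *Fix $w\ge9$. Unless NP = RP, there is no polynomial-time proper learner for binary distributions of treewidth $w$. This holds even for uniform distributions on linear codes.*

*Proof (Sketch):* We encode bin packing as the problem of adding edges to a graph while keeping its treewidth at two. The permitted edges correspond to the permitted choices of short parity checks for a code. See Appendix C for the details. ∎

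## V. A Learner of Optimal Width

Repeated halving by balanced separators would lead to width $O(w\log n)$. To match (1), we shrink the problem by a factor $t\approx\sqrt{\log n}$ at each level, while adding only $O(w)$ to the width. This requires resolving the competition for variables among $O(t)$ bags at once.

Throughout this section, $P$ has treewidth at most $w$. Put $b:=2w+2$ and $\kappa:=17b^2$. We assume that every conditional mutual information involving at most $2b$ variables has been estimated to within $\theta$, and we set $\theta_j:=\kappa^j\theta$.

### A. Approximate Separations

**Definition 1 (Blocks and Sides).** Let $|S|\le b$. A set $W\subseteq V\setminus S$ with $2\le|W|\le b$ is *$j$-linked* if the estimate of $I(W_1;W_2\mid S)$ exceeds $\theta_j$ for every partition of $W$ into nonempty sets $W_1,W_2$. Let $\pi_j(S)$ be the finest partition of $V\setminus S$ that splits no $j$-linked set. Its classes are *blocks*. A *$j$-side of $S$* is a union of blocks of $\pi_j(S)$.

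The partitions for different sets $S$ need not be consistent with one another. The next lemma transfers sides between them at the cost of raising $j$ by one. It is essential that $\kappa$ does not depend on $n$.

**Lemma 5 (Properties of Sides).** *Let $|S|,|S'|\le b$ and $E\subseteq V\setminus S$.*

(a) *If $I(E;V\setminus(E\cup S)\mid S)=0$, then $E$ is a $0$-side of $S$. Every $j$-side is a $(j+1)$-side.*

(b) *If $E$ is a $j$-side of $S$, then $I(E;V\setminus(E\cup S)\mid S)\le4bn\theta_j$.*

(c) *If $E$ is a $j$-side of $S$, $Y$ is a $j$-side of $S'$, and $Y\cap S=\emptyset$, then $Y\cap E$ and $Y\setminus E$ are $(j+1)$-sides of $S'$.*

(d) *If $E$ is a $j$-side of $S$ and $S\subseteq S'$, then $E\setminus S'$ is a $(j+1)$-side of $S'$.*

The proof is in Appendix D.

### B. Finding a Frame

Fix a nonempty set $C\subseteq V$ and an integer $t\ge2$. A set is *heavy* if it contains more than $|C|/t$ elements of $C$, and *light* otherwise. Any partition has fewer than $t$ heavy blocks.

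**Definition 2 (Frame).** A *frame* is a tree decomposition with two kinds of nodes. The *core* nodes form a subtree containing the root. Each has at most two core children and a bag of size at most $b$. Every other node is a leaf attached to a core node $x$. Its bag is $B_x\cup Y$, where the *piece* $Y$ is light and meets no other bag. The frame is *$j$-certified* if $Y_e$ is a $j$-side of $S_e$ for every edge $e$.

A *branch* $\sigma$ is a frame of a subset of $V$, together with a subset $S$ of its root bag, called its *interface*. Let $A(\sigma)$ be the set of its elements outside $S$. Let $U(\sigma)\subseteq A(\sigma)$ be those that lie in core bags.

For $U(\sigma)\subseteq E\subseteq A(\sigma)$, the *restriction* $\sigma|E$ is obtained by intersecting every piece with $E$. The lower sets of $\sigma$ are disjoint from $S$, so Lemma 5(c) gives
$$
\sigma\text{ is }j\text{-certified and }E\text{ is a }j\text{-side of }S\ \Longrightarrow\ \sigma|E\text{ is }(j+1)\text{-certified}. \tag{3}
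$$
A *hull* of a set $U$ in a partition is the union of the blocks meeting $U$ with any collection of heavy blocks. There are at most $2^t$ hulls.

The algorithm stores branches in rounds $s=1,\dots,2t$. In round $s$, it sets $j=4(s-1)$ and tries all choices in Steps 1–3, skipping those for which a restriction is undefined.

1. Choose sets $S\subseteq B$ with $|B|\le b$. Choose up to two branches $\sigma_i$ stored in earlier rounds, with interfaces contained in $B$.
2. Choose disjoint hulls $A_i$ of $U(\sigma_i)$ in $\pi_{j+1}(B)$. Form a branch $\sigma$ with root bag $B$, interface $S$ and child branches $\sigma_i|A_i$. Attach every remaining light block of $\pi_{j+1}(B)$ to the root as a piece.
3. Restrict $\sigma$ to a hull of $U(\sigma)$ in $\pi_j(S)$. The result is a *candidate* if it is $(j+4)$-certified and has at most $2t$ core nodes.
4. Group the candidates by their interface, their number of core nodes, and the heavy blocks of $\pi_j(S)$ that they contain. Store a representative subfamily of each group.

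In Step 4, the set $A(\sigma)$ of a candidate consists of at most $p:=3tb$ blocks of $\pi_j(S)$. A subfamily is *representative* if any collection of at most $p$ blocks that is avoided by some member of the group is also avoided by a member of the subfamily.

Such a subfamily of size at most $(p+1)^p$ is found as in [13]. Keep any one member. For each of its blocks, recurse on the members avoiding that block, down to depth $p$. If the kept member meets a given collection, one of the recursive calls deals with a block of that collection, so depth $p$ suffices.

The algorithm stops once it stores a branch with empty interface that contains all heavy blocks of $\pi_j(\emptyset)$. It places this branch below a root with an empty bag, and attaches the remaining blocks to that root as pieces.

**Lemma 6 (Frame Construction).** *The algorithm returns an $8t$-certified frame of $V$ in time $n^{O(w)}(wt)^{O(wt)}$.*

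*Proof (Sketch):* The true model has a $0$-certified frame. We exchange its branches for stored ones, one node at a time. Each exchange raises the certification level by at most four. See Appendix E for the details. ∎

### C. The Learner

**Theorem 7 (Achievability).** *For $1\le w\le\log n$, there is a learner for treewidth $w$ with width*
$$
K=O\!\left(\frac{w\log n}{\log\log n}\right)
$$
*whose running time and sample size are $(nk)^{O(w)}\mathrm{poly}(1/\varepsilon)$. With $O(nk^{K+1}/\varepsilon)$ further samples, it also returns a distribution $Q$ that factorizes over its output and satisfies $D(P\|Q)\le\varepsilon$.*

*Proof:* Put $t=\lceil\sqrt{\log n}\rceil+1$ and $\theta=\varepsilon/(8bn^3\kappa^{8t})$. Since $\kappa^{8t}=n^{o(1)}$, plug-in estimates reach accuracy $\theta$ with probability $5/6$ within the stated sample size. Also, $(wt)^{O(wt)}=n^{O(w)}$.

The procedure $\mathrm{Learn}(C,Z)$ computes a frame for $C$ and replaces each core bag $B$ by $Z\cup(B\cap C)$. It replaces the leaf of each piece $Y$ at $B$ by
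$$
\mathrm{Learn}\big(Y\cap C,\ Z\cup(B\cap C)\big),
$$
or deletes the leaf if $Y\cap C=\emptyset$. The output is $\mathrm{Learn}(V,\emptyset)$.

There are at most $1+\log_tn$ levels of recursion, and the sets $C$ on one level are disjoint. Each level adds at most $b$ elements to a bag. This gives the width and the running time.

We next bound the defect. Let $\eta=4bn\theta_{8t}$. Consider an edge with separator $S$ and lower set $Y$ in the frame of a call $(C,Z)$. In the output, this edge has separator $Z'=Z\cup(S\cap C)$ and lower set $Y'=Y\cap C$. By the chain rule and Lemma 5(b),
$$
\begin{aligned}
I\big(Y';V\setminus(Y'\cup Z')\mid Z'\big)
&=I\big(Y';V\setminus(C\cup Z)\mid Z'\big)+I\big(Y';C\setminus(Y\cup S)\mid S\cup(V\setminus C)\big)\\
&\le I\big(C;V\setminus(C\cup Z)\mid Z\big)+\eta .
\end{aligned}
$$
By induction on the level, the left side is at most $n\eta$ for every edge. Fact 1(c) gives $\Delta\le n^2\eta=\varepsilon/2$.

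Finally, view the output as a Bayesian network of in-degree at most $K$, and fit each conditional distribution by the add-one estimator on $N$ fresh samples. From $N'$ observations, this estimator has expected KL loss at most $(k-1)/(N'+1)$. A parent configuration of probability $\rho$ has $\mathbb E[1/(N'+1)]\le1/(N\rho)$. Hence $\mathbb E[D(P\|Q)-\Delta]\le nk^{K+1}/N$, and Markov's inequality completes the proof. ∎

For fixed $w$ and polylogarithmic $k$, the table size $k^{K+1}$ is polynomial in $n$. In this regime, Theorems 3(b) and 7 match for learning the distribution as well as for learning its structure.

## VI. Conclusion and Open Problems

We have shown that the assumption-free guarantee of the Chow–Liu algorithm does not extend to treewidth two, even if the output may have any constant width. Under the randomized ETH, the best width achievable in polynomial time is $\Theta(w\log n/\log\log n)$ for every fixed $w\ge2$.

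Several questions remain. When both $w$ and $k$ are constants, Theorem 4 excludes only proper learning, and a width depending on $w$ and $k$ alone may be achievable. Proper learning of binary models with $2\le w\le8$ is also open. Finally, we have not tried to optimize the sample size in Theorem 7.

## Appendix A: Proof of Theorem 2

*Part (a):* Take $\phi$ such that $G_\phi$ is a forest, and extend $G_\phi$ to a spanning tree of $\mathcal U\cup\mathcal R$. Place a copy of this tree in every cell with $|\alpha|<d$. For $\alpha=\beta\delta$, let $r_\alpha\in L_\alpha$ be the copy of $\phi(\delta)$. It is adjacent to $u_\alpha$.

We generate the variables cell by cell, with parent cells first, and within each cell along its tree. The first vertex of $V_\alpha$ has parents $r_\alpha$ and $u_\alpha$. Each later vertex has as parents $r_\alpha$ and its predecessor in the tree. In the root cell, only the predecessor is used.

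Let $|\alpha|=j$. The record of $r_\alpha$ shows whether $V_\alpha$ is active and, if so, supplies $y_j$. In an active cell, the first vertex reads $z_j$ from $u_\alpha$ when $j\ge1$, and draws $\delta_{j+1}$ and $s_j$ when $j<d$. Later vertices copy these data. Vertices on the list of $\delta_{j+1}$ compute $y_{j+1}=y_j\oplus s_j$, and the owner of $\delta_{j+1}$ draws $z_{j+1}$. When $j=d$, the single vertex copies $y_d$.

This procedure generates $P_{\Gamma,d}$. Whenever a vertex has two parents, one of them is a parent of the other. The sets consisting of a vertex and its parents are therefore the bags of a decomposition of width at most two.

*Part (b):* Suppose that $\mathcal T$ has bags of size at most $d$ and $\Delta(\mathcal T)<\mu$. Let $G=G(\mathcal T)$.

We use the following observation. Let $\mathcal E$ be an event determined by $X_a$, with probability at least $M^{-d}$. Suppose that, on $\mathcal E$, both $X_a$ and $X_{a'}$ determine a bit that is uniform given $X_S$. Then
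$$
I(a;a'\mid S)\ge I(X_a;X_{a'}\mid X_S,\mathbf 1_{\mathcal E})\ge\mu . \tag{4}
$$
By Fact 1(b), such a set $S$ cannot separate $a$ from $a'$ in $G$.

*Step 1:* For every nonempty word $\alpha$, the set $V_\alpha\cup\{u_\alpha\}$ is connected in $G$. Otherwise, its complement $S$ separates some $a\in V_\alpha$ from another of its vertices. This contradicts (4), applied to the event that $V_\alpha$ is active and the bit $z_{|\alpha|}$.

*Step 2:* Fix $\beta$ with $|\beta|<d$. The *territory* of a chooser $u\in V_\beta$ consists of $u$ and all cells $V_{\beta\delta\gamma}$ with $u_{\beta\delta}=u$, where $\gamma$ may be empty. By Step 1, territories are connected. They are disjoint from one another and from the resources in $V_\beta$.

Suppose that, for every $\delta$, some edge of $G$ joins the territory of $u_{\beta\delta}$ to $L_{\beta\delta}$. Contracting the territories exhibits some $G_\phi$ as a minor of $G$. This contradicts Lemma 1(b). Hence there is a demand $\delta$ for which no such edge exists.

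*Step 3:* Starting at the root cell, follow the demands given by Step 2. This yields a word $\alpha$ of length $d$, with prefixes $\alpha_j$. The vertex $\ell_\alpha$ lies in the territory of every $u_{\alpha_j}$. It is therefore adjacent to no vertex of $L_{\alpha_1}\cup\dots\cup L_{\alpha_d}$.

Pick $a'\in L_\alpha$. Among the bags containing $\ell_\alpha$, take the one nearest to the bags containing $a'$, and let $S$ be this bag without $\ell_\alpha$. Then $S$ separates $\ell_\alpha$ from $a'$, has at most $d-1$ elements, and meets no $L_{\alpha_j}$.

The event $\tau=\alpha$ is determined by $X_{\ell_\alpha}$. On this event, each vertex of $S$ records at most one of $s_0,\dots,s_{d-1}$ and none of the $y_j$. Some $s_j$ is therefore not recorded in $S$, so $y_d$ is uniform given $X_S$. Both $\ell_\alpha$ and $a'$ record $y_d$, which contradicts (4). ∎

## Appendix B: Proof of Theorem 3

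*Part (a):* Put $d=K+1$. Run the learner, within its time bound, on the product of $\lceil2/\mu\rceil$ independent copies of $P_{\Gamma,d}$. Reject unless the output is a decomposition of width less than $d$.

Restrict the output to each copy and compute the defect to within $\mu/8$, using the explicit support of $P_{\Gamma,d}$. Accept if some computed value is at most $3\mu/4$.

If $\Gamma$ is 3-colorable, the product has treewidth at most two. By Fact 1(d), with probability at least $2/3$ some copy has defect at most $\mu/2$, and we accept. If $\Gamma$ is not 3-colorable, Theorem 2(b) shows that we never accept. The test runs in polynomial time, so NP = RP.

*Part (b):* Let $g=\lfloor(w+1)/3\rfloor\ge w/4$, and identify the alphabet with $\mathbb Z_k$. Replace each variable of $P_{\Gamma,d}$ by $g$ shares, drawn uniformly subject to summing to its value. In the colorable case, the result has treewidth at most $3g-1\le w$.

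For a set $B$ of shares, let $B^\circ$ be the set of variables all of whose shares lie in $B$. Then
$$
H(B)=H(B^\circ)+(|B|-|B^\circ|)\log k .
$$
Given a decomposition of the shares, the sets $B_x^\circ$ form a decomposition of the original variables $V$, except that a set $N$ of them may be absent. Substituting in (2), the defect on the shares equals
$$
\sum_xH(B_x^\circ)-\sum_eH(S_e^\circ)-H(V)+|N|\log k .
$$
Adding a singleton bag for each element of $N$ thus gives a decomposition of $V$ with no larger defect. If the original width is less than $gd$, the new width is less than $d$. We run the test of (a) with this conversion applied to each copy.

Take $d=\lceil\sqrt m\rceil$. For fixed $w$ and large $m$, the total number $n$ of variables satisfies
$$
\sqrt m\,\log2\le\log n\le C_0\sqrt m\,\log m \tag{5}
$$
with an absolute constant $C_0$. Hence $k=m^{O(1)}\le(\log n)^{c_0}$ and $\log n/\log\log n\le3C_0d$. For $c<1/(12C_0)$, the width of the learner is less than $gd$. The test then decides 3-colorability in time $n^{O(\sqrt{\log n})}=2^{o(m)}$.

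*Part (c):* Again take $d=\lceil\sqrt m\rceil$. Write each variable as bits $x_1,\dots,x_h$, with $h=\Theta(\log m)$. Replace it by the group $(\xi,x_1\oplus\xi,\dots,x_h\oplus\xi)$, where $\xi$ is a fresh uniform bit. In the colorable case, the treewidth is at most $w:=3h+2$.

Every variable of $P_{\Gamma,d}$ is a function of the others. So, given all bits outside a group, any two bits of the group have mutual information $\log2$. By Fact 1(b), every group is connected in $G(\mathcal T)$ whenever $\Delta(\mathcal T)<\log2$.

In that case, enlarging each bag to the union of the groups it meets gives a tree decomposition. By Fact 1(a), the defect does not increase. The bits $\xi$ cancel in (2), so we obtain a decomposition of the original variables with no larger width or defect.

A width of $2^{o(w)}=m^{o(1)}$ is less than $d$ for large $m$, and (5) still holds. The test of (a) therefore decides 3-colorability in time $n^{O(w)}=2^{o(m)}$. ∎

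## Appendix C: Proof of Theorem 4

We reduce from the following problem, which is NP-complete with the numbers in unary [16]. Given positive integers $a_1,\dots,a_N$ with sum $mL$, decide whether they can be packed into $m$ bins of capacity $L$.

*Step 1: A completion problem.* Define a graph $F$ as follows.

- Bin $i$ is a path $r_{i,0},\dots,r_{i,L+1}$, in which $r_{i,s}$ has color $s\bmod2$.
- There are two further adjacent vertices $g,g'$. Each $r_{i,0}$ is joined to both, and each $r_{i,1}$ is joined to $g$.
- Item $j$ is a separate path $J_j$ with $a_j+1$ vertices.

A *completion* joins every item vertex to one bin vertex of each color. It has $\nu=2+2mL+2m+N$ vertices and $2\nu-3$ edges. We claim that a completion of treewidth at most two exists if and only if a packing exists.

Given a packing, consider an item $u_0,\dots,u_a$ that is preceded in bin $i$ by items of total size $o$. Join $u_s$ to $r_{i,o+s}$ and $r_{i,o+s+1}$. The resulting graph is built from the edge $gg'$ by repeatedly joining a new vertex to both ends of an edge. It therefore has treewidth two.

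Conversely, a completion of treewidth at most two is chordal. Indeed, it has a chordal supergraph of treewidth at most two, and such a graph has at most $2\nu-3$ edges.

Let $N_j$ be the set of bin vertices adjacent to $J_j$. Suppose that $N_j$ is disconnected. Take a shortest path between different components of $N_j$ that uses no item vertex. Together with a shortest path between its ends through $J_j$, it forms a chordless cycle of length at least four. So $N_j$ is a subpath of one bin.

Counting the edges on $J_j\cup N_j$ gives
$$
(3a_j+2)+(|N_j|-1)\le2(a_j+1+|N_j|)-3 .
$$
Thus $N_j$ has at least $a_j$ interior vertices. No vertex $r_{i,s}$ is interior to two such paths, since $r_{i,s-1}$ and $r_{i,s+1}$ would then lie on a chordless cycle through the two items. Each bin has $L$ interior vertices, so we obtain a packing.

*Step 2: The code.* The *base bits* are a pair $x_v,x'_v$ for each vertex $v$ of $F$, and $w-5$ *apex bits* $p_1,\dots,p_{w-5}$. Put $y_0=p_1+p_2+p_3$ and $y_1=p_2+p_3+p_4$, over $\mathbb F_2$.

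For a graph $F'$ on the vertices of $F$, define a graph $(F')^+$ on the base bits. Each pair is an edge, the pairs of adjacent vertices are completely joined, and each apex bit is adjacent to all other base bits.

Let $\mathcal C$ be the code with the following linearly independent checks. A *private* bit occurs in only one of them.

1. For each bin vertex $v$ of color $c$, the check $x_v+x'_v+y_c$.
2. For each edge of $F^+$ other than the pair of a bin vertex, the sum of its two ends and $w-1$ private bits.
3. For each item vertex $u$ and each color $c$, the sum of $x_u+x'_u+y_c$ and $w-3$ private bits.

Let $P$ be uniform on $\mathcal C$. Suppose that $F'$ is a completion of treewidth two. To each check of type 3, add the type 1 check of the neighbor of $u$ with color $c$. Every check now has weight at most $w+1$, and its base bits form a clique of $(F')^+$.

The graph $(F')^+$ has a decomposition with bags of size at most $6+(w-5)=w+1$. Attaching the support of each check as a leaf shows that $P$ has treewidth at most $w$.

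*Step 3: Short dual words.* Consider a sum of checks that has weight at most $w+1$. It involves at most one check of type 2 or 3, because $2(w-3)>w+1$. Let $A$ be the set of bin vertices whose type 1 checks it involves.

Suppose that it involves a type 2 check, so that it contains at most two base bits. Each vertex of $A$ contributes at least one bit of its pair, so $|A|\le2$. If $|A|=1$, at least $5-2=3$ base bits remain. If $|A|=2$, the two ends of the edge must lie in the two pairs. The two vertices are then adjacent and have different colors, so $y_0+y_1\ne0$ also remains. Hence $A=\emptyset$.

Suppose instead that it involves the type 3 check for $(u,c)$. Apart from the pair of $u$, it contains at most two base bits. This forces $A=\{v\}$, with $v$ of color $c$.

*Step 4: Soundness.* Let $\mathcal T$ have width at most $w$. The distribution $P_{\mathcal T}$ is uniform on the code $\mathcal C'\supseteq\mathcal C$ defined by the dual words that are supported within a bag. So $\Delta(\mathcal T)=\log(|\mathcal C'|/|\mathcal C|)$.

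If $\Delta(\mathcal T)<\log2$, these words span the dual code, and every check is involved in one of them. By Step 3, the type 2 checks force their edges into $G(\mathcal T)$. The type 1 checks force the pairs of the bin vertices. Each type 3 check forces the pair of $u$ to be completely joined to the pair of a bin vertex of color $c$. Hence $G(\mathcal T)\supseteq(F')^+$ for some completion $F'$.

Keep only the bags that contain all apex bits, and replace each by the set of vertices whose pairs it contains. Every clique lies in a bag, so this is a tree decomposition of the graph $F'$. Its bags have size at most three, and a packing exists by Step 1.

Finally, run the learner on two independent copies of $P$. Accept if the output has width at most $w$ and its restriction to some copy has defect zero, which can be checked by linear algebra. Since $1<2\log2$, this is an RP algorithm for the packing problem. ∎

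## Appendix D: Proof of Lemma 5

*Step 1: Coarsening the true decomposition.* Let $P$ factorize over $\mathcal T^*$, of width at most $w$. By duplicating bags, we may assume that each node has at most two children. Mark $h\ge1$ nodes. Then mark the root and all least common ancestors of marked nodes, for a total of at most $2h$ marks.

The marked nodes form a tree under ancestry, in which each node has at most two children. Give a marked node $x$ the bag $B'_x=B_x\cup B_{x'}$, where $x'$ is its nearest marked proper ancestor. The root keeps its bag. These bags have size at most $b$.

Each component of unmarked nodes has one marked neighbor above it and at most one below it. Let $x$ be the neighbor below if it exists, and the one above otherwise. Attach to $x$ a leaf with bag $B'_x\cup Y$, where $Y$ consists of the elements that occur only in that component.

The result is a tree decomposition, and every bag of $\mathcal T^*$ lies in one of its bags. So $P$ factorizes over it, and so does $P$ conditioned on the values of any variables. Summing out the sets $Y$ leaves a distribution that factorizes over the bags $B'_x$.

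*Step 2: From small sets to large sets.* This step follows the argument of [5]. Define
$$
i_{S,E}(W):=I\big(W\cap E;\,W\setminus(E\cup S)\mid S\big),\qquad \lambda(S,E):=\max_{|W|\le b}i_{S,E}(W).
$$
We claim that, for every $W$,
$$
i_{S,E}(W)\le2|W|\,\lambda(S,E). \tag{6}
$$
Mark one node containing each element of $W$ and apply Step 1. Let $W^+=\bigcup_xB'_x$, and let $S'_e$ be the separators between these bags. For every $A\subseteq W^+$,
$$
H(A\mid S)\le\sum_xH(A\cap B'_x\mid S)-\sum_eH(A\cap S'_e\mid S),
$$
with equality for $A=W^+$. Apply this to $W^+\cap E$, to $W^+\setminus E$ and to $W^+$. We obtain
$$
i_{S,E}(W)\le i_{S,E}(W^+)\le\sum_xi_{S,E}(B'_x)-\sum_ei_{S,E}(S'_e),
$$
which proves (6).

*Step 3: Parts (a) and (b).* We have
$$
\lambda(S,E)\le\theta_j-\theta\ \Longrightarrow\ E\text{ is a }j\text{-side of }S\ \Longrightarrow\ \lambda(S,E)\le2b\theta_j. \tag{7}
$$
The first implication holds because $E$ then splits no $j$-linked set.

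For the second, let $W\subseteq V\setminus S$ have size at most $b$ and be split by $E$. It is not $j$-linked, so it has a partition with $I(W_1;W_2\mid S)\le2\theta_j$. Subadditivity of entropy gives
$$
i_{S,E}(W)\le i_{S,E}(W_1)+i_{S,E}(W_2)+I(W_1;W_2\mid S).
$$
By induction, $i_{S,E}(W)\le2(|W|-1)\theta_j$.

Part (a) follows from (7) and the fact that $\pi_{j+1}(S)$ refines $\pi_j(S)$. Part (b) follows from (6) and (7) with $W=V$.

*Step 4: Parts (c) and (d).* Let $|W|\le b$. Put $W_1=W\cap Y\cap E$, $W_2=(W\cap Y)\setminus E$ and $R=(W\cup S)\setminus(Y\cup S')$. Since $Y\cap S=\emptyset$, we have $S\subseteq R\cup S'$. Hence
$$
\begin{aligned}
i_{S',Y\cap E}(W)&\le I(W_1;R\mid S')+I(W_1;W_2\mid R\cup S')\\
&\le i_{S',Y}(W\cup S)+i_{S,E}(W\cup S')\\
&\le16b^2\theta_j\le\theta_{j+1}-\theta,
\end{aligned}
$$
where the third inequality uses (6) and (7). By (7), $Y\cap E$ is a $(j+1)$-side of $S'$, and hence so is $Y\setminus E$. Part (d) is the case $Y=V\setminus S'$. ∎

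## Appendix E: Proof of Lemma 6

Each round has $n^{O(w)}2^{O(t)}$ groups and stores at most $(p+1)^p$ branches per group. This gives the running time. If the algorithm stops, its output is an $8t$-certified frame by construction. It remains to show that it stops.

*Step 1: An exact frame.* Assign each element of $C$ to the highest node of $\mathcal T^*$ that contains it. Working upwards, mark a node when more than $|C|/t$ elements are assigned to it and to the unmarked descendants reachable from it through unmarked nodes. Fewer than $t$ nodes are marked.

Step 1 of Appendix D now gives a frame of $V$ with at most $2t$ core nodes, over which $P$ factorizes. It is $0$-certified by Lemma 5(a). Add a new root with an empty bag.

We process the other core nodes one per round, children before parents. We maintain the following invariant after round $s$.

> There is a $4s$-certified frame of $V$ with the original number of core nodes, in which the unprocessed nodes have their original bags. Each maximal processed subtree, with the separator above it as interface, is a restriction of a stored branch.

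Let $x$ be the node for round $s$, and put $j=4(s-1)$. Let $B$ be its bag. Let $S$ and $E$ be the separator and lower set of the edge above it. Its child branches have the form $\sigma_i|E_i$, where $\sigma_i$ is stored and has interface $S_i\subseteq B$.

*Step 2: The subtree at $x$ yields a candidate.* Put $E_0=V\setminus(S\cup E)$. The set $E_0$, the sets $E_i$ and the pieces at $x$ partition $V\setminus B$. By Lemma 5(d), all of them are $(j+1)$-sides of $B$. Pieces are light, so each heavy block of $\pi_{j+1}(B)$ lies in $E_0$ or in some $E_i$.

Let $A_i\subseteq E_i$ be the hull of $U(\sigma_i)$ whose heavy blocks are those inside $E_i$. It is a $(j+1)$-side of $B$. The set $E_i$ is a $j$-side of $S_i$ and is disjoint from $B$. By Lemma 5(c), $A_i$ is therefore a $(j+2)$-side of $S_i$.

By (3), the branch $\sigma$ that the algorithm forms from these choices is $(j+3)$-certified. It omits only heavy blocks inside $E_0$, so $U(\sigma)\subseteq E\subseteq A(\sigma)$.

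Let $A\subseteq E$ be the hull of $U(\sigma)$ in $\pi_j(S)$ whose heavy blocks are those inside $E$. By (3), $\sigma|A$ is $(j+4)$-certified, so it is a candidate.

*Step 3: The exchange.* At most $2tb\le p$ blocks of $\pi_j(S)$ meet core bags outside the subtree at $x$. These blocks lie in $E_0$, so $A$ avoids them. Hence some stored branch $\hat\sigma$ from the group of $\sigma|A$ avoids them as well. Put $\hat A=A(\hat\sigma)$. This set contains the same heavy blocks as $E$.

We modify the frame in three ways:

1. Replace the subtree at $x$ by $\hat\sigma$.
2. Delete the elements of $\hat A$ from all pieces outside this subtree.
3. Attach the blocks of $\pi_j(S)$ that lie in $E\setminus\hat A$ to the parent of $x$ as pieces. These blocks are light.

Since $\hat A$ meets no outside core bag, the result is a frame of $V$. It has the same number of core nodes, and its outside separators are unchanged. The other maximal processed subtrees remain restrictions of stored branches.

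It remains to check the certification. The edges inside $\hat\sigma$ are $(j+4)$-certified. The edge above $\hat\sigma$ has lower set $\hat A$, which is a $j$-side of $S$. The new pieces are $(j+1)$-sides of the parent's bag, by Lemma 5(d).

For any other edge $e$, let $Y$ be whichever of its lower and upper sets faced away from $x$. Then $Y$ is a $j$-side of $S_e$ and is disjoint from $S$. The exchange replaces it by $Y\setminus\hat A$, which is a $(j+1)$-side of $S_e$ by Lemma 5(c). So is its complement in $V\setminus S_e$. This restores the invariant.

For the last node, $S=\emptyset$ and $E=V$. The stored branch $\hat\sigma$ then contains all heavy blocks of $\pi_j(\emptyset)$. Hence the algorithm stops by round $2t$. ∎
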